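# The number of additional variables in exact semidefinite programming reformulations of robust second-order cone constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust optimization requires an uncertain constraint to hold for all data in a given set. Consider a second-order cone constraint with $m$ rows under the norm, whose data range over one ellipsoid with $s$ parameters. Hildebrand's description of Lorentz-positive matrices turns its robust counterpart into a semidefinite program (SDP) with $\binom m2\binom s2$ additional variables. An SDP of Nishimura, Hayashi and Fukushima uses only two, but it is exact only under further conditions.

In this paper, we ask how many additional variables are needed by a reformulation that is exact for all data, when the order of the matrix inequality is unrestricted. The minimum is symmetric in $m$ and $s$, so let $2\le m\le s$. We show that it is attained with a matrix of order $ms$, and that it is at least a constant multiple of $m^4+m^2s$. We then give an explicit exact reformulation with asymptotically half of Hildebrand's variables, and a randomly constructed one with $O(m^3s\log m)$ variables. Thus, when $s=O(m)$, the minimum has order $m^4$ and Hildebrand's count is optimal up to a constant factor. When $m$ is fixed, the minimum has order $s$, whereas Hildebrand's count is quadratic in $s$. Between these two regimes our bounds do not match.

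## Contents

1. Introduction
2. Lorentz-positive matrices and Gram matrices
3. Reduction of an arbitrary SDP reformulation to Gram form
4. Lower bounds on the number of additional variables
5. Exact SDP reformulations with fewer variables
6. Comparison of the reformulations
7. Concluding remarks

## 1 Introduction

The data of an optimization model are often known only up to an error. In robust optimization [2], one specifies a set of possible data and accepts only those decisions that are feasible for all of them. For a second-order cone constraint whose data lie in a single ellipsoid, the resulting *robust counterpart* is

$$\Big\|A^0x+b^0+\sum_{j=1}^s u_j(A^jx+b^j)\Big\|\le (c^0)^\top x+d^0+\sum_{j=1}^s u_j\big((c^j)^\top x+d^j\big)\quad \forall u\in\mathbb R^s,\ \|u\|\le1, \tag{1.1}$$

where $x\in\mathbb R^n$, $A^j\in\mathbb R^{m\times n}$, $b^j\in\mathbb R^m$, $c^j\in\mathbb R^n$ and $d^j\in\mathbb R$. Let $M(x)$ be the matrix with columns $\binom{(c^j)^\top x+d^j}{A^jx+b^j}$, $j=0,\dots,s$. Then (1.1) says that $M(x)$ belongs to the cone of *Lorentz-positive matrices*

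$$\mathcal P:=\{M\in\mathbb R^{(m+1)\times(s+1)}\mid M\mathcal K^{s+1}\subseteq\mathcal K^{m+1}\},$$

where $\mathcal K^k$ is the second-order cone in $\mathbb R^k$.

Ben-Tal and Nemirovski [3] reformulated the robust counterpart as an SDP when the two sides of the constraint are perturbed independently. Hildebrand [11, 12] settled the general case. He showed in [12] that

$$M\in\mathcal P\iff \exists X\in\mathcal A^m\otimes\mathcal A^s:\quad \mathcal W(M)+X\succeq0, \tag{1.2}$$

where $\mathcal W$ is an explicit linear map and $\mathcal A^k$ is the space of $k\times k$ skew-symmetric matrices. This matrix inequality has order $ms$ and contains $\binom m2\binom s2$ additional variables.

Nishimura [14] and Nishimura, Hayashi and Fukushima [15] used quadratic programming duality to obtain an SDP with only two additional variables. It is always safe, and it is exact for spherical uncertainty or under a condition on a certain kernel. The comparison in [14] lists the number of variables as a separate drawback of (1.2); in the largest test it is $1.8\times10^7$, against 2. Recently, Burer and Anstreicher [5] also found (1.2) too large for computation, and avoided forming it by generating constraints on demand or by using a separation oracle.

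This comparison suggests a question: *how many additional variables does exactness really require?* Let $\kappa(m,s)$ be the least $k$ for which there is an affine symmetric-matrix-valued map $H$, *of any order*, such that

$$M\in\mathcal P\iff\exists z\in\mathbb R^k:\quad H(M,z)\succeq0. \tag{1.3}$$

By using diagonal blocks, (1.3) covers any finite system of linear, second-order cone and semidefinite constraints. For $n=(m+1)(s+1)$, the data can be chosen so that $M(x)$ is the matrix with entries $x$. Hence $\kappa(m,s)$ is also the number of additional variables needed by the worst instance of (1.1). Transposition gives $\kappa(m,s)=\kappa(s,m)$, so we assume $2\le m\le s$ throughout.

Work on lower bounds for semidefinite representations has concentrated on the order of the matrices; see the survey [9], Averkov [1], and Li and Shu [13]. Such bounds do not apply to $\kappa$, since a set may need large matrices and no additional variable. To our knowledge, no growing lower bound on $\kappa$, and no general upper bound below Hildebrand's, has been published.

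In this paper, we first show that the minimum in (1.3) is attained with order $ms$. With $r:=\min\{m,s-1\}$, we then prove

$$\kappa(m,s)\ge(m-1)(s-1)+\max\Big\{\binom r4,\ \binom r2(s-2)\Big\}, \tag{1.4}$$

$$\kappa(m,s)\le\min\Big\{\binom m2\big(\lfloor s/2\rfloor^2+s-1\big),\ C\,m^3s\log m\Big\}, \tag{1.5}$$

where $C$ is an absolute constant. Both upper bounds come from restricting $X$ in (1.2) to a subspace that does not depend on the data. The first subspace is explicit and the second is random. It follows that $\kappa(m,m)$ has order $m^4$, and that $\kappa(m,s)$ has order $s$ for fixed $m$.

The sections are arranged as follows. Section 2 describes $\mathcal P$ by polynomials. Section 3 reduces (1.3) to a restriction of (1.2). Sections 4 and 5 prove (1.4) and (1.5). Section 6 compares the resulting counts.

We use the following notation. $\mathcal S^k$ is the space of symmetric $k\times k$ matrices and $\mathcal S^k_+$ is its positive semidefinite cone. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. Unless stated otherwise, matrices carry the trace inner product. The unit vectors are $e_i$, and $a\wedge b:=ab^\top-ba^\top$. We put $p:=s-1$, so that $r=\min\{m,p\}$. Finally, $\mathcal Q_k$ is the set of $p\times k$ matrices with orthonormal columns. For $Q\in\mathcal Q_k$, the columns are $q_1,\dots,q_k$, and $q$ is the vector obtained by stacking them.

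## 2 Lorentz-positive matrices and Gram matrices

In this section, we collect the facts about $\mathcal P$ that are used for both the lower and the upper bounds.

### 2.1 Polynomial description

A matrix $M$ lies in $\mathcal P$ if and only if $\binom1v^\top M\binom1u\ge0$ for all unit vectors $v\in\mathbb R^m$ and $u\in\mathbb R^s$. It is an interior point when all these inequalities are strict. For a vector $\xi$, put

$$\bar\xi:=(1,\xi^\top)^\top,\qquad \phi(\xi):=(1+\|\xi\|^2,\ 1-\|\xi\|^2,\ 2\xi^\top)^\top .$$

Then $\phi(\xi)/(1+\|\xi\|^2)=\binom1v$, where $v$ runs over all unit vectors except $-e_1$. We identify $M$ with the polynomial $f_M(\xi,\eta):=\phi(\xi)^\top M\phi(\eta)$ in $\xi\in\mathbb R^{m-1}$ and $\eta\in\mathbb R^p$. In this way $\mathcal P$ becomes the cone of nonnegative polynomials in

$$\mathcal L:=\operatorname{span}\{1,\xi_i,\|\xi\|^2\}\otimes\operatorname{span}\{1,\eta_k,\|\eta\|^2\}.$$

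Both $\mathcal L$ and $\mathcal P$ are invariant under translations and dilations of the variables. They are also invariant under the involution

$$f^*(\xi,\eta):=\|\xi\|^2\|\eta\|^2f\big(\xi/\|\xi\|^2,\ \eta/\|\eta\|^2\big).$$

It exchanges $1$ with $\|\xi\|^2$ and fixes each $\xi_i$ in the first factor of $\mathcal L$, and acts likewise on the second.

Let $w:=\bar\xi\otimes\bar\eta\in\mathbb R^{ms}$. For $G\in\mathcal S^{ms}$, we call $G$ a *Gram matrix* of the polynomial $\gamma(G):=w^\top Gw$. We have $\mathcal S^{ms}=(\mathcal S^m\otimes\mathcal S^s)\oplus(\mathcal A^m\otimes\mathcal A^s)$, and the second summand is $\ker\gamma$.

The matrix $\mathcal W(M)$ in (1.2) is the unique Gram matrix of $f_M$ in $\mathcal S^m\otimes\mathcal S^s$. Its principal submatrix indexed by the monomials $\bar\xi_i\eta_k$ lies in $\mathcal S^m\otimes I_p$.

For $G\succeq0$, the integral of $\gamma(G)$ over the unit ball is at least a positive constant times $\operatorname{tr}G$. Hence $\gamma(\mathcal G\cap\mathcal S_+^{ms})$ is closed for every subspace $\mathcal G$.

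The next proposition is a variant of Hildebrand's description of the extreme rays of $\mathcal P$ [11]. We include a direct proof.

**Proposition 2.1.** *$\mathcal P$ is the closed convex cone generated by those of its members that have the form*

$$\alpha^2-2\alpha(\eta-b)^\top L\bar\xi+\|L\bar\xi\|^2\|\eta-b\|^2,\qquad \alpha\in\mathbb R,\ b\in\mathbb R^p,\ L\in\mathbb R^{p\times m}. \tag{2.1}$$

*Proof.* Since $\mathcal P$ is closed and pointed, it is generated by its boundary. A boundary matrix satisfies $\binom1v^\top M\binom1u=0$ for some unit vectors $u,v$. After arbitrarily small rotations, neither of them is $-e_1$. It therefore suffices to treat $f\in\mathcal P$ having a zero. The form (2.1) is preserved by translations, so we may assume $f(0,0)=0$.

Then $f$ has no constant or linear terms, and hence $f^*$ is a nonnegative quadratic polynomial. Its quadratic part can be written as

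$$\lambda^2\|\xi\|^2+\mu^2\|\eta\|^2-2\lambda\mu\,\eta^\top B\xi,\qquad \|B\|_2\le1.$$

Since $m-1\le p$, the singular value decomposition shows that $B$ is a convex combination of members of $\mathcal Q_{m-1}$. Expanding $f^*$ at a minimizer, we see that it is a nonnegative combination of polynomials

$$g=\|\mu\eta-\lambda Q\xi-a\|^2,\qquad Q\in\mathcal Q_{m-1},\ a\in\mathbb R^p,$$

where the constant term corresponds to $\lambda=\mu=0$. By closure and scaling, we may assume $\|a\|=1$. Then

$$g^*=\|\xi\|^2\|\eta\|^2+\mu^2\|\xi\|^2+\lambda^2\|\eta\|^2-2\lambda\mu\,\eta^\top Q\xi-2\mu\|\xi\|^2a^\top\eta+2\lambda\|\eta\|^2a^\top Q\xi .$$

Direct expansion shows that this equals (2.1) with $\alpha=\lambda\mu$, $b=\mu a$ and $L\bar\xi=(I-2aa^\top)(Q\xi+\lambda a)$. □

### 2.2 Certificates

We view $\Omega\in\mathcal A^r\otimes\mathcal A^p$ as an $r\times r$ array of blocks $\Omega_{ij}=-\Omega_{ji}\in\mathcal A^p$. The matrices $I+\Omega$ are exactly the symmetric matrices whose quadratic form equals $\|\zeta\|^2\|\eta\|^2$ at every product vector $\zeta\otimes\eta$.

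**Definition 2.2.** A matrix $\Omega\in\mathcal A^r\otimes\mathcal A^p$ is a *certificate* for $Q\in\mathcal Q_r$ if $I+\Omega\succeq qq^\top$. An affine subspace of $\mathcal A^r\otimes\mathcal A^p$ is *complete* if it contains a certificate for every $Q\in\mathcal Q_r$.

Since $q^\top(\zeta\otimes\eta)=\eta^\top Q\zeta$, a certificate is a sum-of-squares proof of the inequality $(\eta^\top Q\zeta)^2\le\|\zeta\|^2\|\eta\|^2$. Let $\Theta_Q$ be the matrix with blocks $q_i\wedge q_j$, and let $F_Q$ be the matrix with blocks $q_jq_i^\top$. Then

$$I+\Theta_Q-qq^\top=I-F_Q. \tag{2.2}$$

**Proposition 2.3.** *Let $N\in\mathcal A^r\otimes\mathcal A^p$ satisfy $\|N\|_2\le1$ and $N_{ij}Q=0$ for all $i,j$. Then $\Theta_Q+N$ is a certificate for $Q$.*

*Proof.* Let $U$ be the range of $Q$. On $\mathbb R^r\otimes U$, the matrix $N$ vanishes and $F_Q$ is the orthogonal involution $a\otimes Qb\mapsto b\otimes Qa$. On $\mathbb R^r\otimes U^\perp$, the matrix $F_Q$ vanishes. Both matrices are symmetric, so $I-F_Q+N\succeq0$. Now apply (2.2). □

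## 3 Reduction of an arbitrary SDP reformulation to Gram form

In this section, we show that enlarging the matrix beyond order $ms$ never saves a variable.

The first step of the proof is the factorization of Gouveia, Parrilo and Thomas [10]. The passage to lowest-order Taylor terms follows the idea used by Scheiderer [16] and Fawzi [8] to exclude semidefinite representations. What we add is that the *dimension of the space of matrices* can be controlled in this limit.

We use two standard facts [4]. The least-norm points of a semialgebraic family of nonempty closed convex sets form a semialgebraic map. A semialgebraic map on a Euclidean space or an orthogonal group is analytic on some nonempty open subset.

**Theorem 3.1.** *There is a subspace $\mathcal G\subseteq\mathcal S^{ms}$ such that*

$$\gamma(\mathcal G)=\mathcal L,\qquad \gamma(\mathcal G\cap\mathcal S^{ms}_+)=\mathcal P,\qquad \dim(\mathcal G\cap\ker\gamma)=\kappa(m,s).$$

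*In particular, the minimum in (1.3) is attained by a matrix inequality of order $ms$.*

*Proof.* Take a representation (1.3) with $k=\kappa(m,s)$, and write $y=(\xi,\eta)$. Let $W(y)$ be a matrix-valued function and let $\mathcal H$ be a space of symmetric matrices. We call the pair $(W,\mathcal H)$ *admissible* on a ball if $\dim\mathcal H\le\dim\mathcal L+k$ and the following hold on that ball.

- (i) The function $\operatorname{tr}(W^\top EW)$ belongs to $\mathcal L$ for every $E\in\mathcal H$.
- (ii) Every $f\in\mathcal P$ equals $\operatorname{tr}(W^\top EW)$ for some positive semidefinite $E\in\mathcal H$.

*Step 1: an analytic admissible pair.* Let $\mathcal C:=\{(f,z)\mid H(f,z)\succeq0\}$. Since $0\in\mathcal P$, we may translate $z$ so that $(0,0)\in\mathcal C$. The affine hull $V$ of $\mathcal C$ is then a linear subspace of dimension at most $\dim\mathcal L+k$.

The kernel of $H$ at a relative interior point of $\mathcal C$ is contained in its kernel at every point of $\mathcal C$, and hence at every point of $V$. After removing this common kernel, $H$ is strictly feasible on $V$. Write $H=H_0+H_1$, where $H_0=H(0,0)\succeq0$ and $H_1$ is linear.

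For each $y$, the minimum of $f(y)$ over $(f,z)\in\mathcal C$ is zero. By SDP duality, there is $Z(y)\succeq0$ such that

$$\langle Z(y),H_0\rangle=0,\qquad\langle Z(y),H_1(f,z)\rangle=f(y)\quad\forall(f,z)\in V.$$

Choose $Z(y)$ of least norm and put $W(y):=Z(y)^{1/2}$. This map is semialgebraic, so it is analytic on some open ball. By the translation invariance of $\mathcal L$ and $\mathcal P$, we may assume that the ball is centered at the origin.

We have $H_0W(y)=0$. Restrict all quadratic forms to the span of the columns of the matrices $W(y)$, with $y$ in the ball, and express $W$ in an orthonormal basis of this span. Then $H_0$ disappears, and the restriction $\mathcal H$ of $H_1(V)$ forms an admissible pair with $W$. The rows of $W$ are now linearly independent analytic functions.

*Step 2: a polynomial admissible pair.* Filter the span of the rows of $W$ by the order of vanishing at the origin, and pass to a basis adapted to this filtration. The corresponding congruence of $\mathcal H$ preserves admissibility. The lowest-order homogeneous Taylor terms of the rows are then linearly independent. Let $\nu_i$ be their degrees, and let $W_0$ be the matrix that they form. Put

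$$D_t:=\operatorname{diag}(t^{\nu_i}),\qquad W_t(y):=D_t^{-1}W(ty),\qquad\mathcal H_t:=D_t\mathcal HD_t .$$

As $t\downarrow0$, $W_t$ converges to $W_0$ uniformly on the unit ball $\mathbb B$. By dilation invariance, $(W_t,\mathcal H_t)$ is admissible on $\mathbb B$ for small $t>0$. Choose a sequence $t\downarrow0$ along which $\mathcal H_t$ converges in the Grassmannian to a subspace $\mathcal H_0$.

Property (i) passes to the limit because $\mathcal L$ is finite-dimensional. To check (ii), fix $f\in\mathcal P$ and let $E_t\in\mathcal H_t$ be a positive semidefinite matrix representing it. Then

$$\Big\langle E_t,\int_{\mathbb B}W_tW_t^\top\Big\rangle=\int_{\mathbb B}f,\qquad\int_{\mathbb B}W_tW_t^\top\ \longrightarrow\ \int_{\mathbb B}W_0W_0^\top\succ0 .$$

Thus the $E_t$ are bounded, and any limit point lies in $\mathcal H_0$ and represents $f$. So $(W_0,\mathcal H_0)$ is admissible, and (i) and (ii) are now polynomial identities.

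*Step 3: reduction of the degree.* Let $\mathcal H_+$ be the span of the positive semidefinite members of $\mathcal H_0$, and let $P$ be the orthogonal projector onto the sum of their ranges. For such a member $E$, the polynomial $\|E^{1/2}W_0\|_F^2$ lies in $\mathcal L$, so it has degree at most two in each of $\xi$ and $\eta$. Highest-degree terms cannot cancel in a sum of squares. Hence every entry of $E^{1/2}W_0$ has degree at most one in each of $\xi$ and $\eta$.

The same then holds for $PW_0$, so its columns have the form $B_jw$ with constant matrices $B_j$. Since $E=PEP$ on $\mathcal H_+$, the space

$$\mathcal G:=\Big\{\sum_jB_j^\top EB_j\ \Big|\ E\in\mathcal H_+\Big\}$$

satisfies $\gamma(\mathcal G)\subseteq\mathcal L$ and $\gamma(\mathcal G\cap\mathcal S_+^{ms})=\mathcal P$. As $\mathcal P$ spans $\mathcal L$, we get $\gamma(\mathcal G)=\mathcal L$ and $\dim(\mathcal G\cap\ker\gamma)\le k$.

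Finally, choose a linear right inverse $Y:\mathcal L\to\mathcal G$ of $\gamma$. Then $f\in\mathcal P$ if and only if $Y(f)+X\succeq0$ for some $X\in\mathcal G\cap\ker\gamma$. This is a representation (1.3) of order $ms$, and the minimality of $k$ gives $\dim(\mathcal G\cap\ker\gamma)=k$. □

## 4 Lower bounds on the number of additional variables

In this section, we prove (1.4). We first show that every exact reformulation yields a complete subspace, and then estimate the dimension of such a subspace in two ways.

**Proposition 4.1.** *There is a complete affine subspace $\mathcal V$ with $\kappa(m,s)\ge(m-1)(s-1)+\dim\mathcal V$.*

*Proof.* Take $\mathcal G$ from Theorem 3.1 and put $\mathcal X:=\mathcal G\cap\ker\gamma$. Let $\zeta$ consist of the last $r$ entries of $\bar\xi$. Thus $\zeta=\bar\xi$ if $m<s$, and $\zeta=\xi$ if $m=s$. Let $\pi(G)$ be the principal submatrix of $G$ indexed by the monomials $\zeta_i\eta_k$. We bound the rank and the nullity of $\pi$ on $\mathcal X$ separately.

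For $Q\in\mathcal Q_r$, the polynomial $1-2\eta^\top Q\zeta+\|\zeta\|^2\|\eta\|^2$ belongs to $\mathcal P$. Let $G_Q\in\mathcal G$ be a positive semidefinite Gram matrix of it. Factoring $G_Q$ writes this polynomial as $\sum_\nu(a_\nu^\top\bar\xi+\eta^\top B_\nu\bar\xi)^2$. We compare terms according to their degree in $\eta$.

- In degree zero, each $a_\nu^\top\bar\xi$ must be a constant $\alpha_\nu$, and $\sum_\nu\alpha_\nu^2=1$.
- In degree two, $\sum_\nu(\eta^\top B_\nu\bar\xi)^2=\|\zeta\|^2\|\eta\|^2$. Hence $\eta^\top B_\nu\bar\xi=h_\nu^\top(\zeta\otimes\eta)$ for some vectors $h_\nu$, and $\pi(G_Q)=\sum_\nu h_\nu h_\nu^\top\in I+\mathcal A^r\otimes\mathcal A^p$.
- In degree one, $\sum_\nu\alpha_\nu h_\nu=-q$.

By the Cauchy–Schwarz inequality, $\pi(G_Q)\succeq qq^\top$. Therefore $\pi\big(\tfrac12(G_Q+G_{-Q})\big)-I$ is a certificate for $Q$. All the matrices $\tfrac12(G_Q+G_{-Q})$ are Gram matrices of the same polynomial $1+\|\zeta\|^2\|\eta\|^2$, so they lie in one translate of $\mathcal X$. The affine hull $\mathcal V$ of these certificates is thus complete, and $\dim\mathcal V\le\dim\pi(\mathcal X)$.

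Next, let $Q\in\mathcal Q_{m-1}$ and $t>0$. The two polynomials $t^{-1}\mp2\eta^\top Q\xi+t\|\xi\|^2\|\eta\|^2$ belong to $\mathcal P$. Setting $\xi=0$ or $\eta=0$ shows that their positive semidefinite Gram matrices involve only the monomials $1$ and $\xi_i\eta_k$. On these monomials they have the form

$$\begin{bmatrix}t^{-1}&\mp q^\top\\ \mp q&tE_\pm\end{bmatrix},$$

where $E_\pm\succeq0$ has unit diagonal. Choose such matrices in $\mathcal G$, subtract them, and let $t\downarrow0$. We obtain a Gram matrix $G_1\in\mathcal G$ of $-4\eta^\top Q\xi$ supported on the positions $(1,\xi_i\eta_k)$ and their transposes.

Each of the polynomials $\|\eta\mp Q\xi\|^2\in\mathcal P$ has a unique positive semidefinite Gram matrix, which must lie in $\mathcal G$. The difference $G_2$ of these two matrices is again a Gram matrix of $-4\eta^\top Q\xi$, now supported on the positions $(\xi_i,\eta_k)$ and their transposes.

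Hence $G_1-G_2\in\mathcal X\cap\ker\pi$, and this matrix is an injective linear function of $Q$. Since $\mathcal Q_{m-1}$ spans $\mathbb R^{p\times(m-1)}$, we get $\dim(\mathcal X\cap\ker\pi)\ge(m-1)p$. □

### 4.1 A bound by averaging

**Proposition 4.2.** *Every complete affine subspace $\mathcal V$ satisfies $\dim\mathcal V\ge\binom r2(p-1)$.*

*Proof.* We may assume $r\ge2$. Let $\Omega_0$ be the least-norm point of $\mathcal V$, and let $\Pi$ be the orthogonal projector onto $\mathcal V-\Omega_0$. Let $\Omega\in\mathcal V$ be a certificate for $Q$.

The diagonal blocks of $I+\Omega\succeq0$ are identity matrices, so $\|\Omega_{ij}\|_2\le1$. Hence $\|\Omega-\Omega_0\|_F^2\le\|\Omega\|_F^2\le r(r-1)p$. Since $\|q\|^2=r$, we also have $\langle\Omega,\Theta_Q\rangle=2q^\top\Omega q\ge2r(r-1)$. Consequently,

$$2r(r-1)\le\langle\Omega_0,\Theta_Q\rangle+\sqrt{r(r-1)p}\ \|\Pi\Theta_Q\|_F. \tag{4.1}$$

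Let $Q$ be uniformly distributed on $\mathcal Q_r$. In the orthogonal basis $(e_i\wedge e_j)\otimes(e_k\wedge e_l)$, the coordinates of $\Theta_Q$ are the $2\times2$ minors of $Q$. Invariance under sign changes of rows and columns shows that they are centered and uncorrelated. Invariance under permutations shows that their variances are equal. As $\|\Theta_Q\|_F^2=4\binom r2$, it follows that

$$\mathbb E\,\Theta_Q=0,\qquad\mathbb E\|\Pi\Theta_Q\|_F^2=4\dim\mathcal V\Big/\binom p2 .$$

Taking expectations in (4.1) gives $\dim\mathcal V\ge r(r-1)\binom p2/p=\binom r2(p-1)$. □

### 4.2 A bound by second derivatives

When $m$ and $s$ are comparable, Proposition 4.2 gives only order $m^3$. To reach order $m^4$, we differentiate a family of certificates twice. Certificates are not unique, so the derivatives contain terms that we cannot control. The main point of the proof is that one projection removes all of them.

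**Proposition 4.3.** *Every complete affine subspace $\mathcal V$ satisfies $\dim\mathcal V\ge\binom r4$.*

*Proof.* We may assume $r\ge4$. Keeping the leading $r\times r$ submatrix of each block maps a certificate for $\binom Q0$ to a certificate for the square matrix $Q$. So we may also assume $p=r$.

Let $\Lambda$ be the space $\mathcal A^r$ with the inner product $(X,Y):=\frac12\operatorname{tr}(X^\top Y)$. Put $e_{ij}:=e_i\wedge e_j$; for $i<j$ these form an orthonormal basis. For an orthogonal matrix $Q$ and $K\in\mathcal A^r$, define operators on $\Lambda$ by

$$\rho(Q)X:=QXQ^\top,\qquad D_KX:=KX-XK.$$

Then $D_K$ is skew-symmetric and $\rho(e^{tK})=e^{tD_K}$. We identify $\Omega\in\mathcal A^r\otimes\mathcal A^r$ with the operator $\widehat\Omega:e_{ij}\mapsto\Omega_{ij}$. In particular, $\widehat\Theta_Q=\rho(Q)$.

Let $\mathcal F$ be the space of operators $\omega$ for which $\omega_{ijkl}:=(\omega e_{ij},e_{kl})$ is totally antisymmetric. This space is familiar from the study of curvature operators [17]. Its members are symmetric and have zero diagonal. It is invariant under conjugation by every $\rho(Q)$, so

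$$D_K\omega-\omega D_K\in\mathcal F\qquad(\omega\in\mathcal F). \tag{4.2}$$

*Step 1: the form of a certificate.* We claim that every certificate for $Q$ satisfies

$$\widehat\Omega=\rho(Q)S,\qquad S\in I+\mathcal F,\qquad S\preceq2I. \tag{4.3}$$

Replacing each block $\Omega_{ij}$ by $Q^\top\Omega_{ij}Q$ reduces the claim to the case $Q=I$. Put $N:=\Omega-\Theta_I$ and $\omega:=\widehat N$. By (2.2), $I-F_I+N\succeq0$.

The quadratic form of this matrix vanishes at every $a\otimes a$, and $F_I$ fixes $a\otimes a$. Hence $N(a\otimes a)=0$, which means that $\omega_{ijkl}=(N_{ij})_{kl}$ is antisymmetric in $j,l$. It is also antisymmetric in $i,j$ and in $k,l$, so $\omega\in\mathcal F$.

For $K\in\mathcal A^r$, evaluate the same form at $\sum_{i,k}K_{ik}\,e_i\otimes e_k$, which is an eigenvector of $F_I$ with eigenvalue $-1$. This gives

$$0\le2\|K\|_F^2+\sum_{i,j,k,l}\omega_{ijkl}K_{ik}K_{jl}=4(K,K)-4(\omega K,K).$$

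Thus $\omega\preceq I$, and (4.3) holds with $S=I+\omega$.

*Step 2: a space of test operators.* For $a<b<c<d$, let $T_1,T_2,T_3$ be the symmetric operators that exchange

$$e_{ab}\leftrightarrow e_{cd},\qquad e_{ac}\leftrightarrow e_{db},\qquad e_{ad}\leftrightarrow e_{bc},$$

respectively, and annihilate the other basis vectors. The sums $T_1+T_2+T_3$, over all quadruples, span $\mathcal F$. Let $\mathcal R$ be spanned by the operators $\sum_it_iT_i$ with $\sum_it_i=0$, over all quadruples. Then $\dim\mathcal R=2\binom r4$, and $\mathcal R$ is orthogonal to $\mathcal F$ and to all skew-symmetric operators.

Write $D_{ab}$ for $D_{e_{ab}}$. From $D_K(u\wedge v)=Ku\wedge v+u\wedge Kv$, we obtain

$$D_{ab}D_{cd}=-(T_2+T_3),\qquad D_{ac}D_{db}=-(T_3+T_1),\qquad D_{ad}D_{bc}=-(T_1+T_2).$$

In each product the two factors commute. By polarization, every $T_i$ is therefore a linear combination of operators $D_K^2$. In particular,

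$$\mathcal R\subseteq\operatorname{span}\{D_K^2\mid K\in\mathcal A^r\}. \tag{4.4}$$

*Step 3: differentiation.* Let $\Omega_Q$ be the least-norm certificate for $Q$ in $\mathcal V$. This is a semialgebraic function of $Q$, so it is smooth near some $Q_0$. By (4.3), for every $K\in\mathcal A^r$ and small $t$,

$$\rho(Q_0)^{-1}\widehat\Omega_{Q_0e^{tK}}=e^{tD_K}S_K(t),\qquad S_K(t)\in I+\mathcal F,$$

where $S:=S_K(0)$ is independent of $K$ and $S\preceq2I$. These curves lie in a translate of a linear space $\mathcal V'$ with $\dim\mathcal V'=\dim\mathcal V$. Differentiating twice at $t=0$ gives

$$D_K^2S+2D_KS_K'+S_K''\in\mathcal V',\qquad S_K',S_K''\in\mathcal F.$$

The symmetric part of $2D_KS_K'+S_K''$ is $D_KS_K'-S_K'D_K+S_K''$, which lies in $\mathcal F$ by (4.2). So the orthogonal projector $\Pi$ onto $\mathcal R$ annihilates these two terms, and $\Pi(D_K^2S)\in\Pi(\mathcal V')$. By (4.4), $\Pi(\mathcal V')$ contains the range of the map

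$$\Phi:\mathcal R\to\mathcal R,\qquad\Phi(R):=\Pi(RS).$$

*Step 4: the rank of $\Phi$.* The form $\langle R',\Phi R\rangle=\operatorname{tr}(R'RS)$ is symmetric, and $\operatorname{tr}(R^2S)\le2\operatorname{tr}(R^2)$. Hence $\Phi$ is self-adjoint with all eigenvalues at most 2.

Choose an orthonormal basis of $\mathcal R$ in which each member $R=\sum_it_iT_i$ belongs to a single quadruple. Then $R^2=\sum_it_i^2T_i^2$ is diagonal, while $S$ has unit diagonal. Therefore $\langle R,\Phi R\rangle=\operatorname{tr}(R^2)=1$, and $\operatorname{tr}\Phi=2\binom r4$. It follows that $\Phi$ has at least $\binom r4$ positive eigenvalues, so $\dim\mathcal V\ge\binom r4$. □

Combining Propositions 4.1–4.3, we obtain the following theorem.

**Theorem 4.4.** *Let $2\le m\le s$ and $r=\min\{m,s-1\}$. Every representation (1.3), of any order, has at least*

$$(m-1)(s-1)+\max\Big\{\binom r4,\ \binom r2(s-2)\Big\}$$

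*additional variables. In particular, two additional variables can suffice only if $m=s=2$.*

## 5 Exact SDP reformulations with fewer variables

In this section, we show that many of the variables in (1.2) can be removed without losing exactness. We consider subspaces $\mathcal B\subseteq\mathcal A^p$ with the following property.

**Assumption 1.** *The space $\mathcal A^r\otimes\mathcal B$ is complete.*

Let $\bar{\mathcal B}$ be the space of matrices in $\mathcal A^s$ whose trailing $p\times p$ submatrix lies in $\mathcal B$. Its dimension is $\dim\mathcal B+p$.

**Proposition 5.1.** *Under Assumption 1,*

$$M\in\mathcal P\iff\exists X\in\mathcal A^m\otimes\bar{\mathcal B}:\quad\mathcal W(M)+X\succeq0. \tag{5.1}$$

*Hence $\kappa(m,s)\le\binom m2(\dim\mathcal B+s-1)$.*

*Proof.* By Section 2.1, the matrices $M$ satisfying the right-hand side form a closed convex subcone of $\mathcal P$. By Proposition 2.1, it suffices to show that this subcone contains $M$ whenever $f_M$ has the form (2.1).

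Since $\operatorname{rank}L\le r\le p$, we can write $L=QL'$ with $Q\in\mathcal Q_r$ and $L'\in\mathbb R^{r\times m}$. Let $\Omega\in\mathcal A^r\otimes\mathcal B$ be a certificate for $Q$, and put $\tau:=(L'\bar\xi)\otimes(\eta-b)$. Then

$$f_M=(\alpha-q^\top\tau)^2+\tau^\top(I+\Omega-qq^\top)\tau .$$

This identity gives a Gram matrix $G\succeq0$ of $f_M$. Its principal submatrix indexed by the monomials $\bar\xi_i\eta_k$ is

$$(L'\otimes I)^\top(I+\Omega)(L'\otimes I)\in\mathcal S^m\otimes I_p+\mathcal A^m\otimes\mathcal B .$$

The matrix $X:=G-\mathcal W(M)$ lies in $\ker\gamma=\mathcal A^m\otimes\mathcal A^s$. Its corresponding submatrix therefore lies both in $\mathcal A^m\otimes\mathcal A^p$ and in $\mathcal S^m\otimes I_p+\mathcal A^m\otimes\mathcal B$. Hence it lies in $\mathcal A^m\otimes\mathcal B$, which means $X\in\mathcal A^m\otimes\bar{\mathcal B}$. □

The choice $\mathcal B=\mathcal A^p$ satisfies Assumption 1 by Proposition 2.3, and gives Hildebrand's theorem (1.2). We now construct smaller subspaces.

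### 5.1 Explicit subspaces

For even $p$, identify $\mathbb R^p$ with $\mathbb C^{p/2}$, and let $J_0$ denote multiplication by $\sqrt{-1}$. Put

$$\mathcal B_p:=\{J\in\mathcal A^p\mid JJ_0=J_0J\}.$$

This is the space of skew-Hermitian matrices, of real dimension $p^2/4$. For odd $p$, let $\mathcal B_p$ be obtained from $\mathcal B_{p+1}$ by deleting the last row and column.

**Theorem 5.2.** *The space $\mathcal B_p$ satisfies Assumption 1. Hence (5.1) is exact with at most $\binom m2(\lfloor s/2\rfloor^2+s-1)$ additional variables.*

*Proof.* Let $p$ be even, and let $Q\in\mathcal Q_r$ and $\zeta\in\mathbb R^r$. Regard $a:=Q\zeta$ and $\eta$ as complex vectors. The complex Lagrange identity reads

$$\|\zeta\|^2\|\eta\|^2=|a^*\eta|^2+\sum_{k<l}|a_k\eta_l-a_l\eta_k|^2=:\sum_{\nu\ge0}|\psi_\nu(\zeta,\eta)|^2 .$$

Each $\psi_\nu$ is real-linear in $\zeta$ and complex-linear in $\eta$, and $\operatorname{Re}\psi_0=\eta^\top Q\zeta$. Splitting each $\psi_\nu$ into real and imaginary parts gives a matrix $G=I+\Omega\succeq qq^\top$ with $\Omega\in\mathcal A^r\otimes\mathcal A^p$. Its blocks are determined by

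$$\eta^\top G_{ij}\eta'=\sum_\nu\operatorname{Re}\big(\overline{\psi_\nu(e_i,\eta)}\,\psi_\nu(e_j,\eta')\big).$$

This expression is unchanged when $\eta$ and $\eta'$ are both multiplied by $\sqrt{-1}$. So every block commutes with $J_0$, and $\Omega\in\mathcal A^r\otimes\mathcal B_p$.

For odd $p$, apply this construction to $\binom Q0$ and delete the last row and column of each block. In both cases $\dim\mathcal B_p\le\lceil p/2\rceil^2=\lfloor s/2\rfloor^2$. □

This count is smaller than Hildebrand's for $s\ge5$, and the ratio tends to $1/2$ as $s\to\infty$. In a few cases, a related construction attains the lower bound exactly.

**Proposition 5.3.** *For $s\in\{2,3,5,9\}$, we have $\kappa(2,s)=2s-3$.*

*Proof.* Theorem 4.4 gives the lower bound, and (1.2) gives the upper bound for $s=2$. In the other cases $r=2$, and we identify $\mathbb R^p$ with the complex numbers, the quaternions or the octonions. Let $\mathcal B$ be the $(p-1)$-dimensional space of left multiplications by imaginary elements.

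For orthonormal $q_1,q_2$, the element $q_1\bar q_2$ is an imaginary unit, where the bar now denotes conjugation. Left multiplication $J$ by this element is skew-symmetric and orthogonal, with $Jq_2=q_1$ and $Jq_1=-q_2$. The matrix $\Omega=\begin{bmatrix}0&J\\-J&0\end{bmatrix}$ has norm one and fixes $q$. Since $\|q\|^2=2$, we get $I+\Omega\succeq qq^\top$. Proposition 5.1 now gives $\kappa(2,s)\le2p-1=2s-3$. □

### 5.2 Random subspaces

We next show that $\dim\mathcal B$ can be taken linear in $s$. The certificates are built like the least-squares dual certificates of low-rank matrix recovery [7]. Here we need a bound on a whole block matrix of such certificates, uniformly in $Q$.

We use the restricted isometry theorem of Candès and Plan [6, Theorem 2.3] in the following form. There are absolute constants $C_1,c_1>0$ with this property. Let $Z_1,\dots,Z_\ell$ be independent $p\times p$ matrices with independent standard normal entries, and let $\ell\ge C_1rp$. Then, with probability at least $1-C_1e^{-c_1\ell}$,

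$$\frac\ell4\|X\|_F^2\le\sum_{a=1}^\ell\langle Z_a,X\rangle^2\le4\ell\|X\|_F^2\qquad\text{for all }X\text{ of rank at most }2r. \tag{5.2}$$

**Theorem 5.4.** *There is an absolute constant $C_0$ with the following property. If $\ell\ge C_0\,rp\log(2r)$, then the span $\mathcal B$ of the skew-symmetric parts of $Z_1,\dots,Z_\ell$ satisfies Assumption 1 with probability at least $1-2^{-rp}$. Consequently, $\kappa(m,s)\le C\,m^3s\log m$ for an absolute constant $C$ and all $2\le m\le s$.*

*Proof.* If $r=1$, then $\Omega=0$ is a certificate for every $Q$. So let $r\ge2$. Define $\Gamma:\mathbb R^\ell\to\mathcal A^p$ by $\Gamma c:=\frac12\sum_ac_a(Z_a-Z_a^\top)$. Its range is $\mathcal B$, and its matrix in orthonormal coordinates has independent standard normal entries.

For $Q\in\mathcal Q_r$, let $\mathcal T_Q$ be the orthogonal complement in $\mathcal A^p$ of $\{J\mid JQ=0\}$, and let $P_Q$ be the orthogonal projector onto $\mathcal T_Q$. Writing $J$ in a basis adapted to the range of $Q$ shows that the members of $\mathcal T_Q$ have rank at most $2r$ and that

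$$\|P_QJ\|_F\le\sqrt2\,\|JQ\|_F. \tag{5.3}$$

Put $A_Q:=P_Q\Gamma$, and let $A_Q^+$ be its pseudoinverse.

*Step 1: consequences of (5.2).* If (5.2) holds, then every $A_Q$ maps onto $\mathcal T_Q$ and $\|A_Q^+\|_2\le2/\sqrt\ell$. For unit vectors $u,v$, we also have

$$u^\top(\Gamma c)v=\tfrac12\langle\Gamma c,u\wedge v\rangle\le\sqrt{2\ell}\,\|c\|.$$

Hence, for every $Q$ and every $X\in\mathcal T_Q$, the matrix $J:=\Gamma A_Q^+X\in\mathcal B$ satisfies

$$P_QJ=X,\qquad\|J\|_2\le3\|X\|_F. \tag{5.4}$$

*Step 2: one fixed $Q$.* Put $c_{ij}:=A_Q^+(q_i\wedge q_j)$, and let $N^Q$ have the blocks $(I-P_Q)\Gamma c_{ij}$. Note that $q_i\wedge q_j\in\mathcal T_Q$. When $A_Q$ is onto, $\Theta_Q+N^Q$ has the blocks $\Gamma c_{ij}\in\mathcal B$, and $N^Q_{ij}Q=0$.

The maps $A_Q$ and $(I-P_Q)\Gamma$ are independent. Condition on a value of $A_Q$ that is onto and satisfies $\|A_Q^+\|_2\le2/\sqrt\ell$. For a unit vector $z=(z_1,\dots,z_r)\in\mathbb R^{rp}$, the variable

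$$z^\top N^Qz=\sum_{i<j}\langle N^Q_{ij},z_i\wedge z_j\rangle$$

is then a centered Gaussian. The matrices $q_i\wedge q_j$, $i<j$, are orthogonal with squared norm 2. So the variance is

$$\Big\|\sum_{i<j}c_{ij}\otimes(I-P_Q)(z_i\wedge z_j)\Big\|^2\le\frac8\ell\sum_{i<j}\|z_i\wedge z_j\|_F^2\le\frac8\ell .$$

Thus $|z^\top N^Qz|>1/4$ has conditional probability at most $2e^{-\ell/256}$. The unit sphere has a $\frac14$-net of at most $9^{rp}$ points, and $\|N^Q\|_2$ is at most twice the maximum of $|z^\top N^Qz|$ on this net. Hence $\|N^Q\|_2>1/2$ has conditional probability at most $2\cdot9^{rp}e^{-\ell/256}$.

*Step 3: all $Q$.* Put $\varepsilon:=r^{-3/2}/40$. By the volume argument, $\mathcal Q_r$ contains an $\varepsilon$-net $\mathcal N$ for the spectral norm with at most $(3/\varepsilon)^{rp}$ points. Except with probability

$$C_1e^{-c_1\ell}+2(27/\varepsilon)^{rp}e^{-\ell/256},$$

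inequality (5.2) holds and $\|N^{Q'}\|_2\le1/2$ for all $Q'\in\mathcal N$. For large enough $C_0$, the exceptional probability is at most $2^{-rp}$. We work outside the exceptional event.

Given $Q\in\mathcal Q_r$, choose $Q'\in\mathcal N$ with $\|Q-Q'\|_2\le\varepsilon$. Put

$$\Omega':=\Theta_{Q'}+N^{Q'}\in\mathcal A^r\otimes\mathcal B,\qquad X_{ij}:=P_Q(\Omega'_{ij}-q_i\wedge q_j).$$

We have $\|q_i'\wedge q_j'-q_i\wedge q_j\|_F\le4\varepsilon$. Since $N^{Q'}_{ij}Q'=0$, inequality (5.3) gives

$$\|P_QN_{ij}^{Q'}\|_F\le\sqrt2\,\|N_{ij}^{Q'}(Q-Q')\|_F\le\sqrt r\,\varepsilon .$$

Hence $\|X_{ij}\|_F\le5\sqrt r\,\varepsilon$.

Define $\Omega\in\mathcal A^r\otimes\mathcal B$ by $\Omega_{ij}:=\Omega'_{ij}-\Gamma A_Q^+X_{ij}$, and put $N:=\Omega-\Theta_Q$. By (5.4), $P_QN_{ij}=0$, that is, $N_{ij}Q=0$. The norm of an $r\times r$ block matrix is at most $r$ times the largest norm of a block, so

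$$\|N\|_2\le\tfrac12+r\big(4\varepsilon+15\sqrt r\,\varepsilon\big)\le\tfrac12+19r^{3/2}\varepsilon<1 .$$

By Proposition 2.3, $\Omega$ is a certificate for $Q$. This proves Assumption 1. The bound on $\kappa$ follows from Proposition 5.1 and $r\le m$. □

A successful choice of $\mathcal B$ depends only on $m$ and $s$. It makes (5.1) exact for all data simultaneously, including data on the boundary of feasibility.

## 6 Comparison of the reformulations

In this section, we compare the bounds with the count in (1.2). Theorems 4.4, 5.2 and 5.4 immediately give the following.

**Corollary 6.1.** *Let $2\le m\le s$.*

(a) *If $s\le\theta m$ for a fixed $\theta$, then $\kappa(m,s)$ has order $m^4$. Moreover,*

$$\big(\tfrac1{24}-o(1)\big)m^4\le\kappa(m,m)\le\big(\tfrac18+o(1)\big)m^4\qquad(m\to\infty).$$

(b) *If $m$ is fixed, then $\kappa(m,s)$ has order $s$.*

Table 1 evaluates the explicit bounds. Its first four rows have the dimensions of test problems in [14], where $n=m$ and $s=(m+1)(n+1)$. The random subspace is omitted because we have not evaluated $C_0$. The entries come from the formulas; we have not measured running times.

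**Table 1** Number of additional variables

| $(m,s)$ | lower bound (Theorem 4.4) | explicit SDP (Theorem 5.2) | Hildebrand's SDP (1.2) |
|---|---:|---:|---:|
| (3, 16) | 72 | 237 | 360 |
| (5, 36) | 480 | 3,590 | 6,300 |
| (10, 121) | 6,435 | 167,400 | 326,700 |
| (20, 441) | 91,770 | 9,279,600 | 18,433,800 |
| (100, 100) | 3,774,177 | 12,865,050 | 24,502,500 |

The lower bound concerns reformulations that are valid for every matrix $M$. A particular instance may need far fewer variables, as the spherical case of [14, 15] shows. The bound also places no restriction on iterative methods such as those of [5].

## 7 Concluding remarks

In this paper, we studied the least number of additional variables in an exact SDP reformulation of a robust second-order cone constraint with one uncertainty ellipsoid. We showed that matrices of order $ms$ attain this number, and we bounded it through the dimension of spaces of certificates. This determined its order when $m$ and $s$ are comparable and when one of them is fixed. In the first regime, Hildebrand's count can be halved but its order cannot be lowered. In the second, its quadratic growth can be replaced by linear growth.

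Three issues remain open.

1. In general, the lower bound of order $m^4+m^2s$ and the upper bound of order $m^3s\log m$ differ by a factor of order $\min\{m,s/m\}\log m$. We have not determined the order of $\kappa$ in the intermediate range.
2. The subspace in Theorem 5.4 is random, and we have no efficient test for Assumption 1. An explicit subspace of dimension linear in $s$ would be useful.
3. The asymptotic constant in Corollary 6.1(a) is known only to lie between $1/24$ and $1/8$.
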